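# Spurious receptive fields in unsupervised learning with zero synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted Boltzmann machine with one hidden neuron and synapses in $\{0,\pm1\}$ chooses its own sparseness. We ask what it chooses when the data contain little or nothing to learn. We analyze its exact posterior under the uniform prior, for $N$ inputs, fixed inverse temperature $\beta$, and $N\ll M\ll N^2\ln N$ samples. Put $\lambda=\beta^4M/N$ and $K=N\ln\lambda/\lambda$. On uniform noise, the machine keeps $(9+o(1))K$ nonzero synapses, and the posterior condenses on almost disjoint receptive fields with Poisson–Dirichlet weights of parameter $2/3$. Two independent posterior draws agree, up to sign and $o(K)$ synapses, with probability tending to $1/3$. If the data come from a machine with the same $\beta$ and about $\kappa K$ nonzero synapses, there are three phases, up to errors of $o(K)$ synapses. The feature is missed for $\kappa<\kappa_c\approx4.664$, found together with a frozen halo of spurious synapses for $\kappa_c<\kappa<8$, and found cleanly for $\kappa\ge8$.

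## I. Introduction

The restricted Boltzmann machine (RBM) with a single hidden neuron is a tractable model of unsupervised feature learning [1]. Huang [2] allowed its synapses to vanish and observed that the normalization of the likelihood then acts as a regularizer, so that the data set the sparseness. In his experiments on handwritten digits, the fraction of zero synapses falls quickly when a receptive field forms. He also argued that the Bayesian treatment protects the machine from over-fitting.

These observations call for a control experiment. Which synapses survive when the data are noise, and how certain is the machine about them? The all-zero machine describes uniform noise exactly, so one might expect the posterior to stay diffuse while the synapses die out. We prove that, over a wide range of data sizes, it instead becomes confident about a few spurious receptive fields. The limiting law of this confidence has no free parameter. We then determine how a weak true feature displaces these fields.

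The closest earlier results concern spiked matrices and dense subgraphs. With the correct sparse prior, recovery of a spike in Gaussian noise jumps from nothing to everything at one threshold [3,4]. With a wrong prior and a fixed signal-to-noise ratio, the free energy is given by a Parisi-type variational formula [5]. Optimal values over supports of a prescribed, possibly wrong, size are estimated in [6–8]. A replica calculation [9] predicts that small submatrices behave much like the random energy model [10].

Here the size is selected by the posterior. We find that size, the phase boundaries, and the limiting law of the weights of the states, for the RBM likelihood itself. To our knowledge, the self-selected parameter $2/3$ and the intermediate phase are new.

## II. Problem setting and method

Let $\xi\in\{0,\pm1\}^N$ have $|\xi|$ nonzero entries, and put $b=\beta/\sqrt N$. Relative to the uniform law $\mathbb P_0$ on $\sigma\in\{\pm1\}^N$, the machine has density

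$$L_\xi(\sigma)=\frac{\cosh(b\,\xi\cdot\sigma)}{(\cosh b)^{|\xi|}},\qquad h_\xi=\ln L_\xi .$$

The samples $\sigma^1,\dots,\sigma^M$ are independent with density $L_{\xi^*}$. We write $\mathbb P$ and $\mathbb E$ for this law, including any subsequent posterior draws. Pure noise is the case $\xi^*=0$. The posterior of [2] is

$$\mu(\xi)=e^{H(\xi)}/Z,\qquad H(\xi)=\sum_{a=1}^M h_\xi(\sigma^a).$$

Brackets $\langle\cdot\rangle$ denote averages over independent draws from $\mu$, called replicas.

Let $T$ be the support of $\xi^*$. The *core* $\xi^\circ$ is $\xi$ with all entries outside $T$ set to zero. The *halo* $U(\xi)=\{i\notin T:\xi_i\ne0\}$ is the set of spurious synapses. With $\alpha=M/N$, define

$$\lambda=\alpha\beta^4,\qquad K=\frac{N\ln\lambda}{\lambda},\qquad u=b^2K,\qquad S=K\ln\lambda=Mu^2 .$$

Throughout, $N\to\infty$ with

$$\lambda\to\infty,\qquad K\to\infty,\qquad u\to0,\qquad |\xi^*|/K\to\kappa\in[0,\infty).\tag{1}$$

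At fixed $\beta$, the first three conditions mean $N\ll M\ll N^2\ln N$. At fixed $\alpha$, they mean $1\ll\beta\ll(N\ln N)^{1/4}$. They imply $b\to0$, $K=o(N)$ and $K=o(S)$. The letters $c,C$ denote positive constants, and $N$ is always large.

We first show that only $O(K)$ synapses survive.

**Lemma 1.** For every sufficiently large constant $A$, with probability tending to one, $\sum_{|\xi|>AK}e^{H(\xi)}\le e^{-S}$.

*Proof.* Let $|\xi|=k\ge2$, $t=\tanh b$ and $Q_\xi=b^2\sum_{i<j}\xi_i\xi_j\sigma_i\sigma_j$. From $L_\xi=\frac12\sum_\pm\prod_i(1\pm t\xi_i\sigma_i)$ we get

$$\mathbb E_0L_\xi^2\le\cosh(kb^2),\qquad \mathbb E_0[(L_\xi-1)Q_\xi]=b^2t^2\binom k2 .$$

The first bound also holds for $k<2$. Khintchine's inequality gives $\mathbb E_0Q_\xi^4\le C(kb^2)^4$. Put $a_k=\mathbb E_0\sqrt{L_\xi}$.

If $kb^2\le7$, factor $L_\xi-1$ and apply Cauchy–Schwarz:

$$\Big[b^2t^2\binom k2\Big]^2\le2(1-a_k)\,\mathbb E_0\big[(\sqrt{L_\xi}+1)^2Q_\xi^2\big]\le C(1-a_k)(kb^2)^2 .$$

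Thus $a_k\le e^{-c(kb^2)^2}$. If $kb^2>7$, the inequality $\cosh y\le2\cosh^2(y/2)$ gives

$$a_k\le\sqrt2\Big[\frac{\cosh(b/2)}{\sqrt{\cosh b}}\Big]^k\le\sqrt2\,e^{-kb^2/9}\le e^{-kb^2/18}.$$

Hence, for $k>AK$, we have $a_k^M\le\lambda^{-ck\min(k/K,\,1/u)}\le\lambda^{-cAk}$, with $c$ independent of $A$.

There are at most $(2eN/K)^k\le\lambda^k$ configurations of such a size $k$. By Markov's inequality and subadditivity of the square root, the claimed bound fails with $\mathbb P_0$-probability at most $2e^{S/2-(cA-1)AS}$. Finally, every event $\mathcal E$ satisfies

$$\mathbb P(\mathcal E)^2\le(\mathbb E_0L_{\xi^*}^2)^M\,\mathbb P_0(\mathcal E)\le e^{(\kappa^2+1)S}\,\mathbb P_0(\mathcal E).$$

Taking $A$ large finishes the proof. ∎

Since $Z\ge e^{H(0)}=1$, we may restrict $\mu$ and $Z$ to $\mathcal B=\{|\xi|\le AK\}$. We do so from now on, with $A\ge\kappa+10$. Write $R(\xi,\eta)=\xi\cdot\eta/K$.

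**Lemma 2.** Uniformly over $\xi,\eta\in\mathcal B$, we have $\mathbb E e^{|h_\xi|/(4Au)}\le2$ and

$$\frac{\mathbb Eh_\xi}{u^2}=\frac{R(\xi,\xi^*)^2}{2}-\frac{R(\xi,\xi)^2}{4}+o(1),\qquad \frac{\operatorname{Cov}(h_\xi,h_\eta)}{u^2}=\frac{R(\xi,\eta)^2}{2}+o(1).\tag{2}$$

*Proof.* Under $\mathbb P_0$, the even moments of $X=b\,\xi\cdot\sigma$ are at most those of a Gaussian of variance $Au$. Since $|h_\xi|\le(X^2+Au)/2$, we have $\mathbb E_0e^{|h_\xi|/(2Au)}\le\sqrt2\,e^{1/4}<2$. Cauchy–Schwarz and $\mathbb E_0L_{\xi^*}^2\to1$ give the first claim.

Next, $|h_\xi-Q_\xi|\le(X^4+|\xi|b^4)/12$, which is $O(u^2)$ in $L^2(\mathbb P_0)$. Also

$$\mathbb E_0Q_\xi Q_\eta=\frac{b^4}{2}\Big[(\xi\cdot\eta)^2-\sum_i\xi_i^2\eta_i^2\Big].$$

Therefore $\mathbb E_0h_\xi h_\eta=u^2[R(\xi,\eta)^2/2+o(1)]$. Expanding $\mathbb E_0e^{h_\xi}=1$ gives $\mathbb E_0h_\xi=-\frac12\mathbb E_0h_\xi^2+O(u^3)$. Expanding the density $e^{h_{\xi^*}}$ gives

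$$\mathbb Eh_\xi=\mathbb E_0h_\xi+\mathbb E_0h_\xi h_{\xi^*}+O(u^3),\qquad \mathbb Eh_\xi h_\eta=\mathbb E_0h_\xi h_\eta+O(u^3).$$

These imply (2). ∎

To compare different data sizes, extend the sample sequence and define

$$g_\tau(\xi)=\frac1S\sum_{a\le\tau M}\big[h_\xi(\sigma^a)-\mathbb Eh_\xi\big],\qquad g=g_1 .$$

Fix $n$, real numbers $p_1,\dots,p_n$, and positive $\tau_1,\dots,\tau_n$. By Lemma 2, each sample's log-moment-generating function equals its quadratic term up to $O(u^3)$. Thus, uniformly on $\mathcal B^n$,

$$\frac1S\ln\mathbb E\,e^{S\sum_rp_rg_{\tau_r}(\xi^r)}=\frac{\Sigma(p)}4+o(1),\qquad \Sigma(p)=\sum_{r,r'}p_rp_{r'}\min(\tau_r,\tau_{r'})R(\xi^r,\xi^{r'})^2 .\tag{3}$$

Because $|\mathcal B|\le e^{CS}$, it follows that $\mathbb P(\max_{\mathcal B}|g_\tau|>x)\le2e^{(C-x)S}$. In particular, $\max_{\mathcal B}|g_\tau|$ is uniformly integrable.

The next inequality limits how well a collection of halos can fit the noise. The phrase "in the limit" will mean almost surely under any subsequential joint limit in law of the quantities involved.

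**Lemma 3.** Draw $(\xi^1,\dots,\xi^n)$ from any data-dependent law $\nu$ on $\mathcal B^n$. Put $\omega=|\bigcup_rU(\xi^r)|/K$ and $s=-S^{-1}\ln\nu(\xi^1,\dots,\xi^n)$. Then $s$ is tight. In the limit, $0\le s\le\omega$ and

$$\Big[\sum_rp_rg_{\tau_r}(\xi^r)\Big]^2\le(\omega-s)\,\Sigma(p)\qquad\text{for all }p\in\mathbb R^n.\tag{4}$$

*Proof.* For fixed $p$, let $J=\sum_rp_rg_{\tau_r}(\xi^r)-\Sigma(p)/4-\omega+s$. In $\mathbb Ee^{SJ}$, the factor $e^{Ss}$ cancels $\nu$. At most $3^{n(|U|+|T|)}$ tuples have halos with union $U$. So (3) gives

$$\mathbb Ee^{SJ}\le e^{o(S)}\sum_U\lambda^{-|U|}3^{n(|U|+|T|)}\le e^{o(S)}3^{n|T|}(1+3^n/\lambda)^N=e^{o(S)} .$$

Hence $\mathbb P(J>\epsilon)\to0$ for every $\epsilon>0$. The case $p=0$ gives the claims about $s$. In the limit, $J\le0$ for all rational $p$, and hence for all real $p$. Replace $p$ by $\theta p$ and optimize over $\theta$. ∎

A core has an empty halo, so Lemma 3 shows that $g_\tau(\xi^\circ)\to0$ in probability for any data-dependent $\xi$. We use this repeatedly.

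The last two tools come from removing one sample.

**Lemma 4.** For nonempty $\Omega\subseteq\mathcal B$, let $F_\Omega=\ln\sum_{\xi\in\Omega}e^{H(\xi)}$. There is $c>0$ such that, for every fixed $\delta>0$,

$$\mathbb P(|F_\Omega-\mathbb EF_\Omega|\ge\delta S)\le2e^{-c\delta^2S}.$$

*Proof.* Adding sample $a$ to the others changes $F_\Omega$ by $\Gamma_a=\ln\langle e^{h_\xi(\sigma^a)}\rangle'$. Here $\langle\cdot\rangle'$ is the Gibbs average on $\Omega$ without that sample. With $\ell=1/(4Au)\ge1$, Jensen's inequality gives $e^{\ell|\Gamma_a|}\le\langle e^{\ell|h_\xi(\sigma^a)|}\rangle'$. Its expectation over $\sigma^a$ is at most $2$.

The Doob martingale increments $d_a$ of $F_\Omega$ therefore satisfy $\mathbb E[e^{\ell|d_a|}\mid\text{past}]\le4$. This implies $\mathbb E[e^{\theta d_a}\mid\text{past}]\le e^{4\theta^2/\ell^2}$ for $|\theta|\le\ell$. Consequently $\mathbb Ee^{\theta(F_\Omega-\mathbb EF_\Omega)}\le e^{64A^2\theta^2S}$. Take $\theta=\pm\delta/(128A^2)$. ∎

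**Lemma 5.** For fixed $n$ and any data-independent $f(\xi^1,\dots,\xi^n)$ with $|f|\le1$,

$$\mathbb E\langle f\,g(\xi^1)\rangle=\frac12\,\mathbb E\Big\langle f\Big[\sum_{r=1}^nR(\xi^1,\xi^r)^2-nR(\xi^1,\xi^{n+1})^2\Big]\Big\rangle+o(1).\tag{5}$$

*Proof.* Let $\langle\cdot\rangle_\theta$ be the Gibbs average with the last sample's term in $H$ multiplied by $\theta\in[0,1]$. Put $h_r=h_{\xi^r}(\sigma^M)$, and let $\tilde h_1$ be $h_1$ centered at fixed $\xi^1$. Define $\varphi(\theta)=\mathbb E\langle f\tilde h_1\rangle_\theta$. By symmetry among the samples, the left side of (5) is $\varphi(1)/u^2$.

Differentiation in $\theta$ multiplies an $n$-replica observable by $h_1+\dots+h_n-nh_{n+1}$. Jensen's inequality gives

$$\langle|h_1|^k\rangle_\theta\le\langle|h_1|^ke^{|h_1|}\rangle_0\,\langle e^{|h_1|}\rangle_0 .$$

The measure $\langle\cdot\rangle_0$ is independent of $\sigma^M$, so this has expectation $O(u^k)$ by Cauchy–Schwarz and Lemma 2. Hence $\varphi''=O(u^3)$. For the same reason, $\mathbb E\langle\cdot\rangle_0$ and $\mathbb E\langle\cdot\rangle_1$ differ by $O(u)$ on bounded observables. Finally, $\varphi(0)=0$, and $\varphi'(0)$ is computed from the covariance in (2). ∎

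## III. Results

We first determine which synapses survive. For $0\le z\le8$, let $w(z)$ be the unique solution in $[3,4]$ of

$$z=\frac{w^2(w-3)}{w-2}.$$

For $z\ge8$, let $w(z)=\sqrt{2z}$. Define

$$G(z)=\frac{z^2}4+(w^2-2z)\Big(w-\frac{w^2}4\Big),\qquad w=w(z).$$

We show below that $G(z)=G(0)=27/4$ has exactly one positive solution $\kappa_c$. Numerically, $\kappa_c\approx4.664$ and $w(\kappa_c)\approx3.5748$. For $\kappa\ne\kappa_c$, set

$$z=\begin{cases}0,&\kappa<\kappa_c,\\ \kappa,&\kappa>\kappa_c,\end{cases}\qquad w=w(z),\qquad v=w^2-2z,\qquad m=\frac2w .\tag{6}$$

**Result 1.** Assume (1) with $\kappa\ne\kappa_c$, and draw $\xi$ from the posterior. Then, in probability,

$$\frac{\ln Z}S\to G(z),\qquad \frac{|\xi^\circ|}K\to z,\qquad \frac{|\xi\cdot\xi^*|}K\to z,\qquad \frac{|U(\xi)|}K\to v,\qquad g(\xi)\to vw .$$

Up to $o(K)$ synapses and a global sign, the phases are as follows.

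| Range | True synapses found | Halo size $v$ | Parameter $m$ |
|---|---|---|---|
| $0\le\kappa<\kappa_c$ | none | $9$ | $2/3$ |
| $\kappa_c<\kappa<8$ | all | from about $3.45$ to $0$ | from about $0.559$ to $1/2$ |
| $\kappa\ge8$ | all | $0$ | no halo |

*Proof.* We bound $\ln Z$ above by a function with a unique maximizer, and then show that the maximum is attained.

*Upper bound.* Let $\bar y,\bar z,\bar v$ be limits of $|\xi\cdot\xi^*|/K$, $|\xi^\circ|/K$ and $|U(\xi)|/K$. Then $\bar y\le\bar z\le\kappa$. Put $\bar w=\sqrt{2\bar z+\bar v}$.

Apply Lemma 3 to $(\xi,\xi^\circ)$ with $p=(1,-1)$. Here $s=-S^{-1}\ln\mu(\xi)$ and $\Sigma(p)=\bar v\bar w^2$. Writing $s=\bar v(1-\theta^2)$ with $\theta\in[0,1]$, we obtain $g(\xi)\le\bar v\bar w\theta$. Since $\ln Z=H(\xi)-\ln\mu(\xi)$, Eq. (2) gives, in the limit,

$$\begin{aligned}\frac{\ln Z}S&=\frac{\bar y^2}2-\frac{(\bar z+\bar v)^2}4+g(\xi)+s\\&\le\frac{\bar y^2}2-\frac{\bar z^2}4+\bar v\Big[1-\Big(\frac{\bar w}2-\theta\Big)^2\Big]\le\Phi(\bar z,\bar w),\end{aligned}\tag{7}$$

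where

$$\Phi(z,w)=\frac{z^2}4+(w^2-2z)\chi(w),\qquad \chi(w)=1-\Big(\frac w2-1\Big)_+^2 .$$

*Maximization.* In this step only, $z$ and $w$ are free variables with $0\le z\le\kappa$ and $w\ge\sqrt{2z}$. At fixed $w$, $\Phi$ is strictly convex in $z$. A maximizer therefore has $z=0$, $z=\kappa$, or $z=w^2/2<\kappa$. The last case has value $z^2/4<\Phi(\kappa,\sqrt{2\kappa})$ and is excluded.

For $z\ge8$, the unique best $w$ is $\sqrt{2z}$, because $\chi(w)<0$ when $w>4$. For $z\le8$, $\Phi$ increases in $w$ on $[0,2]$, while for $w>2$,

$$\partial_w\Phi=(w-2)\Big[z-\frac{w^2(w-3)}{w-2}\Big].$$

The fraction is negative on $(2,3)$ and increasing on $[3,\infty)$. So $w(z)$ is the unique maximizer over all $w\ge0$. It is admissible, since

$$w^2-2z=\frac{w^2(4-w)}{w-2}\ge0 .\tag{8}$$

Thus $G(z)=\max_{w\ge0}\Phi(z,w)$ is strictly convex on $[0,8]$. It satisfies $G(0)=27/4$, $G'(0)=-3/2$ and $G(8)=16$, and $G(z)=z^2/4$ beyond $8$. This proves that $\kappa_c$ exists and is unique. It also shows that (6) is the unique maximizer of $\Phi$.

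*Lower bound.* Return to the values (6). If $\kappa\ge8$, it suffices to use $\ln Z\ge H(\xi^*)$. Otherwise $v>0$. We use a second moment restricted to sets all of whose subsets are typical, an idea from [11,6], followed by concentration as in [12].

Let $\xi^0=0$ if $z=0$, and $\xi^0=\xi^*$ otherwise. Put $n=\lfloor vK\rfloor$ and $V=vw^2$. For $B\subseteq T^c$ with $|B|\le n$, define

$$D(B)=g(\xi^0+\mathbf 1_B)-g(\xi^0),\qquad V_B=(z+|B|/K)^2-z^2 .$$

For a combination $\sum_rp_rD(B_r)$, the quadratic form in (3) is $\sum_{r,r'}p_rp_{r'}V_{B_r\cap B_{r'}}+o(1)$. Fix $\epsilon>0$. Let $\mathcal G_B$ be the event that $|D(I)-mV_I/2|\le\epsilon$ for all $I\subseteq B$, and set

$$Y=\sum_{|B|=n}e^{mSD(B)}\mathbf 1_{\mathcal G_B}.$$

Tilt the law of the data by $e^{mSD(B)}$. By (3) and Chernoff's bound with parameter $\pm2\epsilon S/V$, each $I\subseteq B$ violates its condition with tilted probability at most $2e^{-S(\epsilon^2/V-o(1))}$. There are only $2^n=e^{o(S)}$ subsets. Hence

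$$\mathbb EY=\binom{N-|T|}n e^{S(m^2V/4+o(1))}.$$

For a pair $B,B'$, put $I=B\cap B'$. On $\mathcal G_B$,

$$mD(B)+mD(B')\le m[D(B)+D(B')-D(I)]+m^2V_I/2+\epsilon .$$

The bracket has quadratic form $2V-V_I+o(1)$. This pair therefore contributes at most

$$\exp S\big[m^2V/2+m^2V_I/4+\epsilon+o(1)\big]$$

to $\mathbb EY^2$. With $j=|I|/K\le v$, we have $m^2V_I/4=j(2z+j)/(2z+v)\le j$. Thus $e^{Sm^2V_I/4}\le\lambda^{|I|}$.

A given $i$-element subset of $B$ lies in a uniformly random $B'$ with probability at most $[n/(N-|T|)]^i$. The average of $\lambda^{|B\cap B'|}$ over pairs is therefore at most

$$\Big(1+\frac{n\lambda}{N-|T|}\Big)^n=e^{O(K\ln\ln\lambda)}=e^{o(S)} .$$

It follows that $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-2\epsilon S}$. When $Y>0$, some $\mathcal G_B$ occurs, and (2) gives

$$\frac{\ln Z-H(\xi^0)}S\ge\frac{mV}2-\frac V4-2\epsilon=v\chi(w)-2\epsilon .$$

By Lemma 4 for $\Omega=\mathcal B$ and $\Omega=\{\xi^0\}$, the left side deviates from its mean by $2\delta$ or more with probability at most $4e^{-c\delta^2S}$. Choose $2\epsilon<\min(\delta,c\delta^2)$. The mean must then be at least $v\chi(w)-3\delta$. So the left side exceeds $v\chi(w)-5\delta$ with probability tending to one.

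Since $H(\xi^0)/S\to z^2/4$ and $\delta$ is arbitrary, $\ln Z/S\ge G(z)$ in the limit. Equality therefore holds throughout (7), at the unique maximizer. This gives $\bar y=\bar z=z$ and $\bar v=v$. If $v>0$, it also forces $\theta=1$ and $g(\xi)=vw$. If $v=0$, Lemma 3 gives $g(\xi)=0$. ∎

Next, we determine how confident the machine is about its halo. For $0<m<1$, the Poisson–Dirichlet weights $W_1>W_2>\cdots$ are the points of a Poisson process of intensity $x^{-1-m}dx$ on $(0,\infty)$, normalized to sum to one.

We use the following facts [13]. Sample labels independently from these weights, and partition the draws by label. Given the partition of the first $n$ draws, the next draw joins a given block of size $n_1$ with probability $(n_1-m)/n$. This rule determines the law of the partition. The weight of the first sampled label has the $\mathrm{Beta}(1-m,m)$ law.

**Result 2.** Assume (1), $\kappa<8$ and $\kappa\ne\kappa_c$. For every $\delta>0$, with probability tending to one, two replicas either share at most $\delta K$ halo sites, or agree up to a global sign outside at most $\delta K$ sites.

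Write $r\sim r'$ when the halos of replicas $r$ and $r'$ share more than $vK/2$ sites. On any fixed number of replicas, this relation converges in law to the Poisson–Dirichlet partition with parameter $m$. In particular, $\mathbb P(1\sim2)\to1-m$, which equals $1/3$ on pure noise.

*Proof.* We first exclude partial sharing. For later use, let $\xi$ and $\xi'$ be random elements of $\mathcal B$ whose core sizes, in units of $K$, tend to $z,z'$ and whose halo sizes tend to $v,v'>0$. Suppose that

$$g_\tau(\xi)\to v\sqrt{\tau(2z+v)},\qquad g_{\tau'}(\xi')\to v'\sqrt{\tau'(2z'+v')} .\tag{9}$$

We claim that $j=|U(\xi)\cap U(\xi')|/K$ satisfies

$$j\in\{0,v\}\quad\text{in the limit.}\tag{10}$$

Obtain $\eta$ from $\xi$ by setting the entries in $U(\xi)\setminus U(\xi')$ to zero, and let $\Delta=g_\tau(\xi)-g_\tau(\eta)$. Work on the event that $0<j<v$ in the limit. Lemma 3 for $(\eta,\xi^\circ)$ gives $g_\tau(\eta)\le j\sqrt{\tau(2z+j)}$.

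Now apply Lemma 3 to $p\Delta+p'[g_{\tau'}(\xi')-g_{\tau'}(\xi'^\circ)]$. The cross terms in $\Sigma$ vanish, because $\xi-\eta$ is supported outside the support of $\xi'$. Optimizing over $p,p'$ yields

$$\frac{\Delta^2}{\tau(v-j)(2z+v+j)}+\frac{g_{\tau'}(\xi')^2}{\tau'v'(2z'+v')}\le v+v'-j .$$

By (9), the second term equals $v'$. Hence $\Delta\le(v-j)\sqrt{\tau(2z+v+j)}$. Adding the bound on $g_\tau(\eta)$ gives

$$\sqrt{2z+v}\le\frac jv\sqrt{2z+j}+\frac{v-j}v\sqrt{2z+v+j}.$$

The two arguments on the right are distinct and have weighted mean $2z+v$. This contradicts strict concavity of the square root, which proves (10).

By Result 1, two replicas satisfy (9) with $\tau=\tau'=1$, and their cores have overlap $\pm z$ in the limit. Put $V=vw^2=(z+v)^2-z^2$. If $j=0$, then $R(\xi,\xi')^2=z^2$. If $j=v$, Lemma 3 for $g(\xi)-g(\xi^\circ)+g(\xi')-g(\xi'^\circ)$ gives

$$4vV\le v\big[2V+2(R(\xi,\xi')^2-z^2)\big].$$

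Thus $|R(\xi,\xi')|$ takes its largest possible value $z+v$, and $\min_\pm\|\xi\pm\xi'\|^2/K=0$ in the limit. This proves the dichotomy. In the limit, $\sim$ is therefore an equivalence relation, and

$$R(\xi^r,\xi^{r'})^2=z^2+V\,\mathbf 1\{r\sim r'\}.$$

The weights now follow by the Ghirlanda–Guerra argument [14], in the manner of [15]. In (5), let $f$ indicate a given partition of the first $n$ replicas, in which replica $1$ has a block of size $n_1$. Since $g(\xi^1)\to vw$ in $L^1$, and the terms in $z^2$ cancel,

$$vw\,\mathbb E\langle f\rangle=\frac V2\,\mathbb E\big\langle f\,[\,n_1-n\mathbf 1\{1\sim n+1\}\,]\big\rangle+o(1).$$

As $2vw/V=m$, replica $n+1$ joins that block with limiting conditional probability $(n_1-m)/n$. Exchangeability gives the same rule for every block. ∎

This condensation is visible in the single-synapse marginals used in [2]. Let $q_i=\mu(\xi_i\ne0)$.

**Result 3.** Under the assumptions of Result 2, fix $q\in[1/2,1)$. Then $K^{-1}\#\{i\notin T:q_i>q\}$ converges in law to a variable that equals $v$ with probability

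$$\frac{\sin\pi m}{\pi m}\Big(\frac{1-q}q\Big)^m,\tag{11}$$

and equals zero otherwise.

*Proof.* Consider the random measure $\Lambda=K^{-1}\sum_{i\notin T}q_i\delta_{q_i}$ on $[0,1]$. Its mass is at most $A$, and

$$\int x^{n-1}d\Lambda=\frac1K\big\langle|U(\xi^1)\cap\dots\cap U(\xi^n)|\big\rangle .$$

Products of these integrals are averages over disjoint groups of replicas. By Result 2, their joint moments converge to those of the variables $v\sum_jW_j^n$. Hence $\Lambda$ converges in law to $v\sum_jW_j\delta_{W_j}$.

The limit almost surely has no atom at $q$, so we may integrate $\mathbf 1\{x>q\}/x$. For the same reason, the uniform $o(1)$ change in the marginals caused by restricting to $\mathcal B$ is harmless. At most one weight exceeds $q$. The Beta law gives the probability that one does:

$$\frac{\sin\pi m}\pi\int_q^1x^{-1-m}(1-x)^{m-1}dx .$$

This integral equals (11). ∎

Sign symmetry gives $\mu(\xi_i=1)=\mu(\xi_i=-1)$. The most probable value of a synapse is therefore nonzero when $q_i>2/3$ and zero when $q_i<2/3$. On pure noise, this estimator displays a receptive field of about $9K$ synapses with limiting probability

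$$\frac{3\sqrt3}{4\pi}\,2^{-2/3}\approx0.26 .$$

Finally, we show that the halo does not persist when more data arrive.

**Result 4.** Assume (1), fix $\tau>1$, and suppose that neither $\kappa$ nor $\tau\kappa$ equals $\kappa_c$. Draw $\xi$ from the posterior given the first $M$ samples, and $\xi'$ from the posterior given the first $\lfloor\tau M\rfloor$ samples. Then $|U(\xi)\cap U(\xi')|/K\to0$ in probability.

*Proof.* For the larger data set, $K$ and $S$ are asymptotically divided by $\tau$, and $\kappa$ is multiplied by $\tau$. Write $z_\kappa,v_\kappa$ for the values in (6). Result 1 gives (9) at data sizes $M$ and $\tau M$, with $z'=z_{\tau\kappa}/\tau$ and $v'=v_{\tau\kappa}/\tau$. If either halo size is zero, the claim follows.

Otherwise, (10) and its symmetric version give $j\in\{0,v\}\cap\{0,v'\}$ in the limit. The expression (8) decreases on $[3,4]$, so $v_\kappa$ is nonincreasing in $\kappa$. Hence $v'<v$ and $j=0$. ∎

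## IV. Discussion

The value $2/3$ comes from a balance of two powers. On noise, the best field with $xK$ synapses gains about $Sx^{3/2}$ by fitting fluctuations, while the normalization of the likelihood costs $Sx^2/4$. The optimum is $x=9$. The entropy term in (7) is already exhausted at $x=4$. The freedom to silence synapses thus places the machine inside a frozen phase, with $m=\sqrt{4/9}$ throughout the regime (1).

A moderate bias toward zero synapses does not remove the effect. Take pure noise and a prior weight $a^{|\xi|}$, with $a=\lambda^{-\vartheta+o(1)}\le1$ and $0\le\vartheta<1$. The lemmas are unchanged, the lower bound works for any $w\in(2,3]$, and $\Phi(0,w)$ acquires the term $-\vartheta w^2$. The statements about halo size and weights in Results 1–3 then hold with

$$w=\frac{3+\sqrt{9-8\vartheta}}2,\qquad v=w^2,\qquad m=\frac2w .$$

In particular, a fixed bias leaves both $9$ and $2/3$ unchanged.

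Learning the sparseness also costs data. For a fixed weak feature, $\kappa\simeq M\beta^4|\xi^*|/[N^2\ln(N/|\xi^*|)]$ is proportional to $M$. Suppose the posterior is restricted to $|\xi|=|\xi^*|$. Then (7) and $\ln Z\ge H(\xi^*)$ give

$$\frac{\kappa^2}4\le\frac{\bar y^2}2-\frac{\bar z^2}4+\kappa-\bar z,$$

which forces $\bar y=\bar z=\kappa$ whenever $\kappa>4$. The constant $4$ agrees with the all-or-nothing threshold of the Gaussian model [3,4]. With the uniform prior, a posterior draw needs about $17\%$ more data than this to contain the feature, and twice as much to lose its halo.

For these weak features, the number of nonzero synapses falls from about $1.93|\xi^*|$ to about $1.74|\xi^*|$ at $\kappa_c$. The number of zero synapses therefore jumps upward when the feature is found. This does not conflict with the decrease observed in [2] on strongly structured images, but it shows that the direction of the change depends on the data. Result 4 suggests persistence as a better sign of learning: above $\kappa_c$, almost all true synapses survive a fixed fractional increase in the data, and almost no spurious ones do.

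Our results are asymptotic and concern the exact posterior. They do not cover bounded $\lambda$, bounded $K$, or the point $\kappa=\kappa_c$. Whether message passing or any other efficient algorithm reaches these states remains open here.

## References

[1] H. Huang and T. Toyoizumi, Phys. Rev. E **94**, 062310 (2016); H. Huang, J. Stat. Mech. (2017) 053302.

[2] H. Huang, *Role of zero synapses in unsupervised feature learning*, arXiv:1703.07943.

[3] J. Barbier and N. Macris, arXiv:1911.05030; J. Barbier, N. Macris, and C. Rush, arXiv:2006.07971.

[4] J. Niles-Weed and I. Zadik, arXiv:2007.11138.

[5] A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborová, arXiv:2306.09283.

[6] D. Gamarnik and I. Zadik, arXiv:1904.07174.

[7] G. Ben Arous, A. S. Wein, and I. Zadik, arXiv:2006.10689.

[8] H. El Cheairi and D. Gamarnik, arXiv:2212.03925.

[9] V. Erba, F. Krzakala, R. Pérez, and L. Zdeborová, arXiv:2303.05237.

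[10] B. Derrida, Phys. Rev. B **24**, 2613 (1981).

[11] P. Balister, B. Bollobás, J. Sahasrabudhe, and A. Veremyev, Discrete Appl. Math. **260**, 66 (2019).

[12] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[13] J. Pitman, Probab. Theory Relat. Fields **102**, 145 (1995); J. Pitman and M. Yor, Ann. Probab. **25**, 855 (1997).

[14] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).

[15] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians* (Springer, 2003).
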